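# Minimax risk and oracle inequalities for hazard regression with unrestricted follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of a hazard rate from $n$ i.i.d. right censored observations with time-dependent covariates. The loss is the squared error integrated over the time at risk. Censoring is independent, but no condition is put on its law, on the law of the covariates or on the length of follow-up. For every countable set of hazards which depend only on the current covariate value, we determine the minimax risk up to a factor $\ln^4 n$. It is governed by a combinatorial dimension in which each degree of freedom is weighted by the height of the hazard. For bounded Hölder hazards with regularity $\beta$ in $p$ covariates, the exponent of the rate is $\min\{2\beta/(2\beta+p),\beta/p\}$, so the classical rate fails when $\beta<p/2$. We also prove an oracle inequality, valid for every square integrable hazard, over any countable collection of countable or finite dimensional linear models. For linear models it has leading constant one and no logarithmic loss, and at each hazard its variance term is optimal for the worst model of a given dimension.

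**Keywords** Hazard regression · Censoring · Minimax risk · Oracle inequality · Aggregation

## 1 Introduction

A lifetime $X$ is right censored when follow-up may stop at an earlier time $C$. One then records $T=\min(X,C)$ and $\delta=\mathbb 1_{\{X\le C\}}$, together with covariates $Z(x)$ for $x\le T$. The hazard rate $\lambda(x)$ is the instantaneous rate of death given survival and the covariate history. In the absence of covariates, Plancade (2010) estimates it with the following contrast and norm:

$$\gamma(f)=\int_0^T f^2(x)\,dx-2\delta f(T),\qquad \|f\|^2=\mathbb E\int_0^T f^2(x)\,dx. \tag{1}$$

They are linked by $\mathbb E\gamma(f)=\|f-\lambda\|^2-\|\lambda\|^2$. The norm weights each time by the probability of being at risk, so it is meaningful on the whole half-line for any censoring law. We ask how well $\lambda$ can be estimated in this norm when nothing is assumed about the follow-up.

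The available results restrict the problem. Plancade (2010) considers a bounded hazard on a compact interval where $P(T\ge x)$ is bounded below, and linear models which satisfy a sup-norm condition. Reynaud-Bouret (2006) studies projection estimators in the Aalen model. Comte et al. (2011) add fixed covariates, with a design density bounded below on a compact set. Brunel and Comte (2021) allow non compact bases under integrability conditions. Gaïffas and Guilloux (2009) treat general uniformly bounded classes on a bounded time interval, and Gaïffas and Guilloux (2012) obtain leading constant one for the Lasso in the empirical norm. Baraud and Birgé (2009) and Sart (2021) need few assumptions, but use Hellinger-type losses.

Two of the difficulties have been studied in simpler settings. Birgé (2014) handles unbounded densities in $L^2$ through a trade-off on a truncation level, the reference measure being known and finite. Forster and Warmuth (2002) and Mourtada et al. (2022) treat linear regression with an arbitrary design. Here the reference measure is unknown, may be infinite and depends on $\lambda$. Moreover, each individual brings a whole path of design points, whose length is the response.

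This paper contains two main results.

The first (Theorem 1) is an oracle inequality which only requires $\|\lambda\|<\infty$. A linear model of dimension $D\le n$ costs a constant times $D/n$ times the mean of $\delta\lambda(T)$ over its upper tail of probability $D/n$. Theorem 3 shows that, at every hazard, some model attains this cost.

The second (Theorem 2) gives the minimax risk of every countable set of hazards of the form $f(Z(x))$, up to a factor $\ln^4n$. The worst case is taken over all covariate processes and independent censoring mechanisms. The risk is the value of $\alpha^2$ which balances $n\alpha^2$ against a weighted dimension $W(\alpha)$.

Several tools are borrowed.

- The sequential least squares and mixture arguments are continuous time versions of those of Vovk (2001) and Azoury and Warmuth (2001), averaged as in Yang (2000).
- The use of exchangeable leverages follows Forster and Warmuth (2002).
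- Splitting the loss by levels is akin to the representation of Schervish (1989).
- Long paths are controlled by a majority vote over subsamples. This device comes from adversarially robust classification (Montasser 2026; Hanneke and Shaeiri 2026).
- Listing the possible values of an unknown function on a first sample appears in Rakhlin et al. (2017) and Hopkins et al. (2022).
- Lemma 8.4 is the counting argument of Alon et al. (1997), and $W$ is a weighted relative of the gapped dimension of Jia et al. (2025).

Section 2 sets up the problem. The estimator and the oracle inequality are in Sect. 3, the minimax results in Sect. 4, and examples in Sect. 5. Sections 6 and 7 contain the proofs, and Sect. 8 four auxiliary lemmas.

## 2 Framework, notations and models

### 2.1 Framework

The covariate path $Z$ takes its values in a filtered measurable space. A *point* is a pair $(x,z)$ of a time and a path. A *function* is a real valued predictable map of points, so that $f(x,z)$ uses only the history of $z$ up to time $x$. We write $f(x)$ for $f(x,Z)$. Without covariates, these are the Borel functions on $\mathbb R^+$.

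We observe $n\ge4$ independent copies of $(T,\delta,(Z(x))_{x\le T})$, where $T\in[0,\infty]$, $\delta\in\{0,1\}$, and $\delta=0$ if $T=\infty$. Our only assumption defines the hazard.

$\mathbf A_{\rm frame}$: $\lambda$ is a non-negative function such that, for every function $h\ge0$,

$$\mathbb E[\delta h(T)]=\mathbb E\int_0^T h\lambda. \tag{2}$$

This holds if $X$ and $C$ are independent given $Z$ and $X$ has conditional hazard rate $\lambda$. More generally, it holds under independent censoring in the sense of Andersen et al. (1993).

Taking $h=1$ gives $\mathbb E\int_0^T\lambda\le1$. Moreover, if $a$ is a bounded function and $K(x)=\exp(-\int_0^xa\lambda)$ is bounded by a constant on $[0,T]$, then

$$\mathbb E\big[K(T)(1+\delta a(T))\big]=\mathbb E\Big[K(T)+\int_0^TKa\lambda\Big]=1. \tag{3}$$

### 2.2 Notations

Let $\mathbb D=\{2^j,\ j\in\mathbb Z\}$. Sums over $u$ range over $\mathbb D$. The length of a set of times $A$ is $|A|$. From now on, $c$ and $C$ denote positive numerical constants whose values may vary. For individual $i$, integrals up to $T_i$ and values at $T_i$ are taken along $Z_i$.

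Let $V=\delta\lambda(T)$. We define

$$\Psi(z)=\int_0^\infty\min\{z,P(V>v)\}\,dv,\qquad \rho(M)=\mathbb E[V\mathbb 1_{\{V>M\}}]=\|\lambda\mathbb 1_{\{\lambda>M\}}\|^2 .$$

For $z\le1$, $\Psi(z)/z$ is the mean of $V$ over its upper tail of probability $z$. The function $\Psi$ is concave and non-decreasing, with $\Psi(0)=0$, $\Psi(1)=\|\lambda\|^2$ and $\Psi(z)\le z\|\lambda\|_\infty$. Besides,

$$\Psi(z)\le\sum_uu\min\{z,P(V>u)\}\le2\Psi(z),\qquad \inf_{M\in\mathbb D}\{Mz+\rho(M)\}\le3\Psi(z). \tag{4}$$

The first part follows from monotonicity. For the second, suppose $0<\Psi(z)<\infty$ and take $M\in(\Psi(z)/z,2\Psi(z)/z]$. As $\Psi(z)\ge M\min\{z,P(V>M)\}$, we have $P(V>M)<z$, hence $\rho(M)\le\Psi(z)$.

### 2.3 Collections of models

We consider a countable collection $(S_m)$ with weights $\Delta_m$ such that $\sum_me^{-\Delta_m}\le1$. Each $S_m$ is of one of two kinds.

- A *linear model* is any linear space of functions with finite dimension $D_m\ge1$.
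- A *general model* is any non-empty countable set of non-negative functions, with a fixed enumeration.

For a general model $S$ and $u\in\mathbb D$, let

$$S^{(u)}=\{\min(3u,\max(u/2,f)),\ f\in S\}.$$

Given $\alpha>0$, put $\eta=\alpha\sqrt u$. Let $N$ be the largest number of elements of $S^{(u)}$ that can be pairwise more than $\eta$ apart, in the sup norm on some set of at most $n^5$ points. The entropy at level $u$ is

$$H_S(\alpha,u)=1+\ln N .$$

It is finite, non-increasing in $\alpha$, and does not involve the law of the data.

The *net* of a subset of $S^{(u)}$ on such a set of points is obtained by scanning the enumeration and keeping each element which is more than $\eta$ away from those already kept. It has at most $N$ elements, and approximates the subset within $\eta$.

## 3 Estimators and oracle inequality

We use four disjoint blocks of $r=\lfloor n/4\rfloor$ individuals. The first three provide candidates, which are aggregated on the fourth.

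### 3.1 Layers

We estimate separately the part of $\lambda$ lying between $u$ and $2u$. Let $[f]_u=\min(2u,\max(u,f))$. For a function $h$ with values in $[u,2u]$, let

$$\gamma_u(h)=\int_0^T(h^2-u^2)-2\delta(h(T)-u),\qquad R_u(h)=\mathbb E\int_0^T\big[(h-\lambda)^2-([\lambda]_u-\lambda)^2\big].$$

The risk $R_u$ is non-negative and convex, and $\gamma_u\ge-2u$. By Eq. 2,

$$\mathbb E\gamma_u(h)=R_u(h)-R_u(u),\qquad R_u(u)\le2uP(V>u). \tag{5}$$

Given countably many such functions $h_j$ and probabilities $\pi_j$, their *mixture* is

$$h=\Big(\frac{\sum_jw_jh_j^2}{\sum_jw_j}\Big)^{1/2},\qquad w_j(x)=\pi_j\exp\Big(-\frac1{4u}\int_0^x(h_j^2-u^2)\Big).$$

### 3.2 Candidates from a linear model

Let $S$ be linear and $M\in\mathbb D$. Number the first block from $1$ to $r$. Starting from $Q_0=\Gamma_0=0$, define recursively

$$\ell_k(x)=k\sup\{f^2(x):f\in S,\ Q_{k-1}(f)\le1\},\qquad a_k(x)=\mathbb 1\Big\{\ell_k(x)\le M,\ \int_0^x\ell_k\le1\Big\},$$

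$$Q_k(f)=\sum_{i\le k}\frac i2\int_0^{T_i}(1+a_i)f^2,\qquad \Gamma_k(f)=Q_k(f)-2\sum_{i\le k}i\,\delta_i(a_if)(T_i).$$

The value $+\infty$ is allowed. Thus, where the leverage $\ell_k$ is too large, a death is discarded but half of the exposure is kept.

If $Q_{k-1}(f)=0$, then $f$ vanishes wherever one of $a_1,\dots,a_k$ equals one. Let $\phi$ be the column vector of a $Q_{k-1}$-orthonormal basis of a complement of $\{Q_{k-1}=0\}$ in $\{Q_{k-1}<\infty\}$. Then $\ell_k=k|\phi|^2$ on $\{a_k=1\}$.

Define the vector $b$ by $\Gamma_{k-1}(\theta^t\phi)=|\theta|^2-2b^t\theta$, and set

$$G(x)=I+k\int_0^xa_k\phi\phi^t,\qquad p_k(x)=a_k(x)\,\phi(x)^tG(x)^{-1}b,$$

with $p_k=0$ if the complement is trivial. The functions $a_k$ and $p_k$ are built from the first $k-1$ individuals only. Let $\hat f_M$ be $\sum_{k\le r}kp_k/\sum_{k\le r}k$, truncated to $[0,M]$.

### 3.3 Candidates from a general model

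Let $S$ be general, $u\ge256\alpha^2$ and $L=n^3/u$. Note that $\eta\le u/16$. We build a list in four steps.

1. Take the net of $S^{(u)}$ on the death points of the first block. For each of its elements, let $\mathcal V$ be the set of $g\in S^{(u)}$ within $\eta$ of it on these points, and carry out the next steps.

2. For each subset $I$ of the second block, let $g_I$ be the first $g\in\mathcal V$ such that
$$|\{x\le T_i:g(x,Z_i)>u/2\}|\le L/4\quad\text{for all }i\in I, \tag{6}$$
or the first element of $\mathcal V$ if there is none. Let $U$ be the set of points where at least half of the $2^r$ functions $g_I$ exceed $u/2+2\eta$. Let $U^*=U\cap\{\int_0^x\mathbb 1_U\le L\}$.

3. For each individual of the third block, draw $n^4$ independent uniform times in $U^*\cap[0,T_i]$, unless this set has length zero. Take the net of $\mathcal V$ on the resulting points. For each $g$ in this net, let $h=[g-4\eta]_u$ on $U^*$ and $h=u$ elsewhere.

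4. Put in the list the mixture $\tilde h$ of $h$ and of the constant $u$, with probabilities $1-1/n$ and $1/n$.

The list has at most $N^2$ elements.

### 3.4 Adaptive estimator

The candidates $h_j$ of layer $u$ and their weights $\pi_j$ are the following.

- For a linear $S_m$ and $M\in\mathbb D$ with $M>u$, we take $[\hat f_M]_u$, with weight $e^{-\Delta_m}u/M$.
- For a general $S_m$ and $\alpha\in\mathbb D$ with $256\alpha^2\le u$, we take the list of Sect. 3.3. Its elements share equally the weight $e^{-\Delta_m}\alpha^2/u$.

These weights sum to at most one. We obtain a probability $\bar\pi$ by halving them and giving the remaining mass to an additional candidate, the constant $u$.

Let $\gamma_{u,i}$ be the contrast of the $i$th individual of the fourth block, and

$$\Pi_k=\sum_j\bar\pi_j\exp\Big(-\frac1{4u}\sum_{i\le k}\gamma_{u,i}(h_j)\Big),\qquad \tau_u=\min\{k\le r:\Pi_k\ge e^{3/2}\},$$

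with $\min\emptyset=\infty$. For $k\le\tau_u$, let $h^{(k)}=u$. For $k>\tau_u$, let $h^{(k)}$ be the mixture of the candidates with probabilities proportional to the terms of $\Pi_{k-1}$. Finally,

$$\hat h_u=\frac1r\sum_{k=1}^rh^{(k)},\qquad \hat\lambda=\sum_u(\hat h_u-u).$$

If $\|\lambda\|<\infty$, this series is almost surely bounded, by Proposition 6.3 below. Averaging over the draws of Step 3 gives a non-randomised estimator whose risk is no larger.

### 3.5 Result

**Theorem 1** *Assume $\mathbf A_{\rm frame}$ and $\|\lambda\|<\infty$. For every linear model $S_m$ of the collection,*

$$\mathbb E\|\hat\lambda-\lambda\|^2\le\inf_{f\in S_m}\|f-\lambda\|^2+C\,\Psi\Big(\frac{D_m+\Delta_m}n\Big). \tag{7}$$

*For every general model $S_m$ of the collection and every $\alpha>0$,*

$$\mathbb E\|\hat\lambda-\lambda\|^2\le\Big(\inf_{f\in S_m}\|f-\lambda\|+C\alpha\Big)^2+C\sum_uu\min\Big\{\frac{H_{S_m}(\alpha,u)\ln n+\Delta_m}n,\ P(V>u)\Big\}. \tag{8}$$

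**Comments**

1. The estimator depends only on the data, the models and their weights. It uses no bound on $\lambda$ and no estimator of such a bound.

2. The setting of Plancade (2010) is recovered by censoring everyone at a fixed time. For nested models take $\Delta_m=D_m$. Then Eq. 7 gives her variance term $\|\lambda\|_\infty D_m/n$, with constant one in front of the bias. The lower bound on $P(T\ge x)$, the sup-norm condition and the restriction on $D_m$ are no longer needed.

3. In general $\hat\lambda$ belongs to none of the models. This is already unavoidable in distribution-free linear regression (Shamir 2015).

4. The bounds hold in expectation and the constants are not optimised. The construction of Sect. 3.3 is theoretical, since it involves $2^r$ subsamples.

## 4 Minimax risk

### 4.1 Arbitrary models

Suppose that $Z$ is a left-continuous path in a Polish space $\mathcal E$. Let $S$ be a non-empty set of non-negative Borel functions on $\mathcal E$, and identify $f\in S$ with $f(Z(x))$. Let

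$$\mathcal R_n(S)=\inf_{\tilde\lambda}\sup\ \mathbb E\|\tilde\lambda-\lambda\|^2 ,$$

where the infimum is over all estimators. The supremum is over all laws of $(T,\delta,Z)$ which satisfy $\mathbf A_{\rm frame}$ with $\lambda\in S$, each law being evaluated in its own norm (1).

An *$\alpha$-box* of $S$ consists of distinct states $z_1,\dots,z_d$ and numbers $0\le s_j\le t_j-\alpha$ with the following property: every element of $\prod_j\{s_j,t_j\}$ is within Euclidean distance $\alpha/4$ of $(\sqrt{f(z_j)})_{j\le d}$ for some $f\in S$. Its *weight* is $\sum_jt_j^2$.

Let $W(\alpha)$ be the supremum of the weights of the $\alpha$-boxes, or zero if there are none. We set

$$\varepsilon_n(S)=\sup_{\alpha>0}\ \min\Big\{\alpha^2,\frac{W(\alpha)}n\Big\}\in[0,\infty].$$

**Theorem 2** *For every countable $S$ and every $n\ge4$,*

$$c\,\varepsilon_n(S)\le\mathcal R_n(S)\le C\,\varepsilon_n(S)\ln^4n .$$

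*The lower bound does not need countability, and it holds even if the covariates are constant in time.*

No boundedness, convexity or regularity of $S$ is assumed. In particular, for every countable model of this form, time-dependent covariates increase the worst case risk by at most a factor $C\ln^4n$. We do not claim that this factor is optimal.

### 4.2 Linear models

The variance term of Eq. 7 is optimal around each individual law.

**Theorem 3** *Let $P$ satisfy $\mathbf A_{\rm frame}$ with $0<\|\lambda\|<\infty$, and let $D\ge1$. There exist a linear space $S\ni\lambda$ of dimension at most $D+1$, and laws $P_\omega$, $\omega\in\{0,1\}^D$, with $P_0=P$, such that:*

1. *$P_\omega$ satisfies $\mathbf A_{\rm frame}$ with a hazard $\lambda_\omega\in S$ between $\lambda/2$ and $3\lambda/2$;*
2. *the function $\Psi_\omega$ associated with $P_\omega$ satisfies $\Psi_\omega\le3\Psi$;*
3. *every estimator satisfies $\max_\omega\mathbb E_\omega\|\tilde\lambda-\lambda_\omega\|_\omega^2\ge\Psi(D/n)/25$.*

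## 5 Examples

### 5.1 Hölder hazards

Let $\mathcal H$ be the set of functions from $\mathcal E=[0,1]^p$ to $[0,1]$ whose Hölder norm of order $\beta$ is at most a given positive radius.

**Corollary 1** *Let $\zeta=\min\{2\beta/(2\beta+p),\ \beta/p\}$. There are $c',C'>0$, depending only on $\beta$, $p$ and the radius, such that*

$$c'n^{-\zeta}\le\mathcal R_n(\mathcal H)\le C'n^{-\zeta}\ln n .$$

*Proof* Consider about $h^{-p}$ disjoint smooth bumps with width $h$ and height a small multiple of $h^\beta$, each of which is present or absent.

- Added to a small positive constant, they give a box with $\alpha\asymp h^\beta$ and weight $\asymp h^{-p}$. Take $h\asymp n^{-1/(2\beta+p)}$.
- Added to zero, they give a box with $\alpha^2\asymp h^\beta$ and weight $\asymp h^{\beta-p}$. Take $h\asymp n^{-1/p}$.

The lower bound follows from Theorem 2.

For the upper bound, let $S$ consist of the positive parts of a countable uniformly dense subset of $\{f-t:f\in\mathcal H,\ 0\le t\le1\}$. For $\lambda\in\mathcal H$ and $\epsilon>0$, some $f\in S$ satisfies $0\le\lambda-f\le\min(\lambda,\epsilon)$, so that $\|f-\lambda\|^2\le\epsilon$. By Kolmogorov and Tikhomirov (1959), $H_S(\alpha,u)\le C'(\alpha\sqrt u)^{-p/\beta}$ for $\alpha^2\le u\le1$. Hence Eq. 8 bounds the risk by a multiple of

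$$\alpha^2+\frac{\ln n}n\sum_{\alpha^2\le u<1}u(\alpha\sqrt u)^{-p/\beta}.$$

Take $\alpha^2=n^{-\zeta}\ln n$. $\square$

The slower rate comes from small hazards followed for a time which grows with $n$. The exponent $\beta/p$ is known for minimum contrast estimators (Birgé and Massart 1993) and for misspecified regression (Rakhlin et al. 2017). Here it is a lower bound for all estimators in a well specified model.

### 5.2 Unbounded hazards

For the Gompertz hazard $\lambda(x)=e^x$, the variable $\lambda(X)-1$ is standard exponential. So $\Psi(z)\le z(2+\ln(1/z))$ for $z\le1$, whatever the censoring law. For the Weibull hazard $kx^{k-1}$ with $1/2<k<1$, one finds in the same way $\Psi(z)=O(z^{2-1/k})$.

### 5.3 Sparse additive hazards

Take all the spaces spanned by $s\ge1$ out of $p$ given covariate processes, with $\Delta_m=s+\ln\binom ps$. The remainder in Eq. 7 is at most $C\Psi(s\ln(ep/s)/n)$. No moment or eigenvalue condition on the covariates is required.

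## 6 Proof of Theorem 1

The proof rests on one lemma, which reassembles the layers, and three propositions. For $f\ge0$, let

$$B_u(f,\alpha)=\sup\big\{R_u(h):[f-8\alpha\sqrt u]_u\le h\le[f]_u\big\}.$$

We call this range of functions the *bracket* of $f$.

**Lemma 6.1** *(a) If $h_u$ takes its values in $[u,2u]$ and $g=\sum_u(h_u-u)$ is finite, then $\|g-\lambda\|^2\le\sum_uR_u(h_u)$. For $f\ge0$, $\|f-\lambda\|^2=\sum_uR_u([f]_u)$.*

*(b) For $f\ge0$, $\sum_uB_u(f,\alpha)\le(\|f-\lambda\|+8\alpha)^2$.*

**Proposition 6.1** *If $\|\lambda\|<\infty$ and $S$ is linear with dimension $D$, then*

$$\mathbb E\|\hat f_M-\lambda\|^2\le\inf_{f\in S}\|f-\lambda\|^2+4\rho(M)+160MD/r .$$

**Proposition 6.2** *Let $S$ be general, $u\ge256\alpha^2$, and let $f\in S$ satisfy*

$$\mathbb E\,|\{x\le T:f(x)>u/2\}|\le16n/u. \tag{9}$$

*Then the list of Sect. 3.3 satisfies*

$$\mathbb E\min_{\tilde h}R_u(\tilde h)\le B_u(f,\alpha)+Cu\,H_S(\alpha,u)\frac{\ln n}n .$$

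**Proposition 6.3** *Consider the aggregation of Sect. 3.4 for any fixed candidates whose weights sum to at most one in each layer. For every $u$ and $j$,*

$$\mathbb ER_u(\hat h_u)\le R_u(h_j)+\frac{4u}r\Big(3+\ln\frac1{\pi_j}\Big), \tag{10}$$

$$\mathbb ER_u(\hat h_u)\le R_u(u)+\frac{11u}rP(\tau_u\le r). \tag{11}$$

*Moreover, $\sum_uuP(\tau_u\le r)\le21\,r\,\Psi(1/r)$.*

Lemma 6.1 and Propositions 6.2 and 6.3 do not require $\|\lambda\|<\infty$.

### 6.1 Proof of Theorem 1

We bound $\sum_u\mathbb ER_u(\hat h_u)$ by applying Proposition 6.3 conditionally on the candidates. Since $r\ge n/7$, the last terms of Eq. 11 add up to at most $C\Psi(1/n)$.

*Linear model.* Fix $M\in\mathbb D$. For $u<M$, use Eq. 10 with the candidate $[\hat f_M]_u$. For $u\ge M$ we have $[\hat f_M]_u=u$, and we use Eq. 11. As $\sum_{u<M}u=M$ and $\sum_{u<M}u\ln(M/u)\le2M$, Lemma 6.1(a) gives

$$\mathbb E\|\hat\lambda-\lambda\|^2\le\mathbb E\|\hat f_M-\lambda\|^2+CM(1+\Delta_m)/n+C\Psi(1/n).$$

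Proposition 6.1 and Eq. 4 yield Eq. 7.

*General model.* Let $z_u=(H_{S_m}(\alpha,u)\ln n+\Delta_m)/n\ge1/n$. By Eq. 4 and concavity, the sum in Eq. 8 is at least $\Psi(1/n)\ge\|\lambda\|^2/n$.

Fix $f\in S_m$. If $\|f-\lambda\|\ge\|\lambda\|$, it suffices to use Eq. 11 in every layer, since $\sum_uR_u(u)=\|\lambda\|^2$. So we suppose $\|f-\lambda\|<\|\lambda\|$, whence $\|f\|\le2\|\lambda\|$.

We may replace $\alpha$ by the smallest element of $\mathbb D$ which is at least $\max(\alpha,\|\lambda\|/n)$. This does not increase the entropy. Up to the value of $C$, it increases the first term of Eq. 8 by at most $C\|\lambda\|^2/n$. We now distinguish three kinds of layers.

- If $u<\max(256\alpha^2,\|\lambda\|^2/n)$, use Eq. 11. By Eq. 5, these $R_u(u)$ sum to at most $C(\alpha^2+\|\lambda\|^2/n)$.
- Otherwise, if $P(V>u)\le z_u$, use Eq. 11 with $R_u(u)\le2uP(V>u)$.
- In the remaining layers $P(V>u)>1/n$, so $u\le n\|\lambda\|^2\le n^3\alpha^2$. Condition (9) holds because $4\|f\|^2/u^2\le16n/u$. The elements of the list have $\ln(1/\pi_j)\le\Delta_m+3\ln n+2H_{S_m}(\alpha,u)$. Equation 10 and Proposition 6.2 give $\mathbb ER_u(\hat h_u)\le B_u(f,\alpha)+Cuz_u$.

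Summing with Lemma 6.1 proves Eq. 8. $\square$

### 6.2 Proof of Lemma 6.1

(a) Put $d_u=h_u-u$. Since $\sum_{v<u}d_v\le u$,

$$g^2=\sum_ud_u\Big(d_u+2\sum_{v<u}d_v\Big)\le\sum_u(h_u^2-u^2).$$

If $h_u=[f]_u$, then $g=f$ and equality holds. Therefore

$$(g-\lambda)^2-\lambda^2\le\sum_u\big[(h_u-\lambda)^2-(u-\lambda)^2\big],$$

with equality in the same case. Subtract the equality for $f=\lambda$, and integrate the resulting non-negative terms.

(b) Let $f^-=(f-8\alpha\sqrt f)_+$. Every $h$ in the bracket satisfies $h\ge[f^-]_u$, so

$$(h-\lambda)^2-([f]_u-\lambda)^2\le\int_{[f^-]_u}^{[f]_u}2(\lambda-y)_+\,dy .$$

The right-hand sides sum to $(\lambda-f^-)_+^2-(\lambda-f)_+^2$. With (a),

$$\sum_uB_u(f,\alpha)\le\mathbb E\int_0^T\big[(f-\lambda)_+^2+(\lambda-f^-)_+^2\big].$$

The map $y\mapsto(y-8\alpha\sqrt y)_+$ is non-decreasing, so $f^-\ge\min(f,\lambda)-8\alpha\sqrt\lambda$. The integrand is thus at most $(|f-\lambda|+8\alpha\sqrt\lambda)^2$. We conclude by the triangle inequality and $\|\sqrt\lambda\|\le1$. $\square$

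### 6.3 Proof of Proposition 6.1

*One step of the recursion.* Fix $k$, and put $G=G(T_k)$ and $v=k\delta_k(a_k\phi)(T_k)$. If $f$ equals $\theta^t\phi$ up to an element of $\{Q_{k-1}=0\}$, then

$$\Gamma_k(f)\ge\theta^tG\theta-2(b+v)^t\theta\ge-(b+v)^tG^{-1}(b+v).$$

Every other $f$ has $\Gamma_k(f)=\infty$. Almost everywhere, $\frac d{dx}b^tG(x)^{-1}b=-kp_k^2(x)$. Also, $\inf\Gamma_{k-1}=-|b|^2$ and $G\succeq I$. Expanding the last expression gives

$$\inf\Gamma_k\ge\inf\Gamma_{k-1}+k\gamma_k(p_k)-k\delta_k(a_k\ell_k)(T_k), \tag{12}$$

where $\gamma_k$ is the contrast (1) of individual $k$. Since $|v|^2\le kM$, the same display shows by induction that $|b|$ is bounded by a deterministic constant. So are $p_k$ and $\int_0^\infty p_k^2$, and all the terms of Eq. 12 are integrable.

*Leverage.* Let $e_k=\mathbb E\min(1,\int_0^{T_k}\ell_k)$. We have

$$Q_{k-1}(f)\ge\frac k4\sum_{k/2\le i<k}\int_0^{T_i}f^2 .$$

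The individuals with $k/2\le i\le k$ are exchangeable, and there are more than $k/2$ of them. Lemma 8.2 therefore gives $e_k\le16D/k$.

Let $c_k(x)=\mathbb 1\{\int_0^x\ell_k\le1\}$. Then $\mathbb E\int_0^{T_k}c_k\ell_k\le e_k$ and, by Eq. 2,

$$\mathbb E\int_0^{T_k}(1-c_k)\lambda\le P\Big(\int_0^{T_k}\ell_k>1\Big)\le e_k .$$

On $\{\lambda\le M\}$ we have $a_k\ell_k\lambda\le Mc_k\ell_k$ and $(1-a_k)\lambda^2\le M(1-c_k)\lambda+Mc_k\ell_k$. On $\{\lambda>M\}$, both left-hand sides are at most $\lambda^2$. Hence

$$\mathbb E[\delta_k(a_k\ell_k)(T_k)]\le\rho(M)+Me_k,\qquad \mathbb E\int_0^{T_k}(1-a_k)\lambda^2\le\rho(M)+2Me_k. \tag{13}$$

*Conclusion.* Let $f\in S$ with $\|f\|<\infty$. For $a\in\{0,1\}$,

$$\tfrac12(1+a)f^2-2af\lambda\le f^2-2f\lambda+2(1-a)\lambda^2 .$$

With Eqs. 2 and 13, this gives

$$\mathbb E\Gamma_r(f)\le\sum_{k\le r}k\big[\|f-\lambda\|^2-\|\lambda\|^2+2\rho(M)+4Me_k\big].$$

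Now sum Eq. 12 and use $\mathbb E\gamma_k(p_k)=\mathbb E\|p_k-\lambda\|^2-\|\lambda\|^2$. We obtain

$$\sum_{k\le r}k\,\mathbb E\|p_k-\lambda\|^2\le\sum_{k\le r}k\big[\|f-\lambda\|^2+3\rho(M)+80MD/k\big].$$

Divide by $r(r+1)/2$ and use convexity. Truncation to $[0,M]$ adds at most $\rho(M)$. $\square$

### 6.4 Proof of Proposition 6.2

Write $H=H_S(\alpha,u)$, and let $g^*\in S^{(u)}$ be the truncation of $f$. In Step 1, choose the first set $\mathcal V$ which contains $g^*$. In Step 3, choose the first $g$ which is within $\eta$ of $g^*$ on the sampled points. Let $h$ and $\tilde h$ be the corresponding functions.

For a new independent individual, consider the events

$$\Omega_1=\{\delta=1,\ |g-g^*|(T)>4\eta\},\qquad \Omega_2=\{\delta=1,\ f(T)>u,\ T\notin U\},$$

$$\Omega_3=\{|U\cap[0,T]|>L\},\qquad \Omega_4=\Big\{\big|\{x\le T:x\in U^*,\ |g-g^*|(x)>4\eta\}\big|>\frac1{nu}\Big\}.$$

We first show that their union $\Omega$ has probability at most $CH/n$.

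*Events $\Omega_1$ and $\Omega_2$.* All the elements of $\mathcal V$ are within $2\eta$ of $g^*$ at the deaths of the first block. Given this block, let

$$\epsilon=\sup_{g'\in\mathcal V}P(\delta=1,\ |g'-g^*|(T)>4\eta).$$

Lemma 8.3 gives $P(\Omega_1)\le\mathbb E\epsilon\le2H/r$. On $\Omega_2$, more than half of the $g_I\in\mathcal V$ satisfy $(g^*-g_I)(T)>u/2-2\eta>4\eta$. By Markov's inequality, $P(\Omega_2)\le2\mathbb E\epsilon$.

*Event $\Omega_4$.* Draw $n^4$ times for the new individual as in Step 3. On $\Omega_4$, each of them satisfies $|g-g^*|>4\eta$ with probability at least $1/(nuL)=n^{-4}$. So at least one does with probability at least $1/2$. Lemma 8.3, applied conditionally on the first two blocks, gives $P(\Omega_4)\le4H/r$.

*Event $\Omega_3$.* Condition on the first block, and add the new individual to the second one. By Eq. 9 and Markov's inequality, with probability at least $1-64/n$ the function $g^*$ satisfies Eq. 6 for all $r+1$ individuals. Fix such data and define $g_I$ for all subsets of these individuals. Every $g_I$ then satisfies Eq. 6.

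Let $U_i$ be the majority set built from the subsets which do not contain $i$, and

$$J=\{i:|U_i\cap[0,T_i]|>L\}.$$

For each $i\in J$, draw a point $\xi_i$ on path $i$, uniformly in a subset of $U_i\cap[0,T_i]$ with length $L$. Independently, draw a uniform subset $I$, and let $\sigma_i=1$ if $i\notin I$ and $\sigma_i=-1$ otherwise.

Let $\bar g$ be an element of the net of $S^{(u)}$ on $(\xi_i)_{i\in J}$ within $\eta$ of $g_I$. Put $Y_i=\mathbb 1\{\bar g(\xi_i)>u/2+\eta\}$. The definition of $U_i$ and Eq. 6 give respectively

$$P(Y_i=1\mid i\notin I)\ge\tfrac12,\qquad P(Y_i=1\mid i\in I)\le\tfrac14 .$$

Given the points $\xi_i$, the vector $Y$ ranges over at most $N$ binary vectors, and the $\sigma_i$ are independent signs. The maximal inequality for sub-Gaussian variables yields

$$\tfrac18\operatorname{Card}J\le\mathbb E\sum_{i\in J}\sigma_iY_i\le\sqrt{2\operatorname{Card}J\,\ln N}.$$

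Thus $\operatorname{Card}J\le128H$. By exchangeability, $P(\Omega_3)\le128H/r+64/n$.

*Conclusion.* At a point of $U^*$ where $|g-g^*|\le4\eta$, the value of $h$ lies in the bracket of $f$, because

$$[g^*]_u=[f]_u,\qquad [g^*-8\eta]_u=[f-8\eta]_u. \tag{14}$$

Outside $U^*$ we have $h=u\le[f]_u$.

Let $\bar h$ be the pointwise projection of $h$ onto the bracket. Outside $\Omega$, the sets $U$ and $U^*$ coincide on $[0,T]$, we have $h(T)=\bar h(T)$ if $\delta=1$, and $h\le\bar h$ on $[0,T]$ except on a set of length at most $1/(nu)$. Hence $\gamma_u(h)\le\gamma_u(\bar h)+3u/n$ outside $\Omega$.

Lemma 8.1 gives $\gamma_u(\tilde h)\le\min\{\gamma_u(h)+8u/n,\ 4u\ln n\}$. Since $\gamma_u(\bar h)\ge-2u$, we get in all cases

$$\gamma_u(\tilde h)\le\gamma_u(\bar h)+11u/n+(4\ln n+2)u\,\mathbb 1_\Omega .$$

Take expectations, and use Eq. 5 and $R_u(\bar h)\le B_u(f,\alpha)$. $\square$

### 6.5 Proof of Proposition 6.3

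We have $\Pi_0=1$ and $1/2\le\Pi_k\le e^{1/2}\Pi_{k-1}$. For $k>\tau_u$, Lemma 8.1 gives $\gamma_{u,k}(h^{(k)})\le4u\ln(\Pi_{k-1}/\Pi_k)$. The earlier terms vanish, so

$$\sum_{k\le r}\gamma_{u,k}(h^{(k)})\le4u(2-\ln\Pi_r)\mathbb 1_{\{\tau_u\le r\}}\le4u(2-\ln\Pi_r).$$

The second inequality holds because $\Pi_r<e^{3/2}$ when $\tau_u>r$. Bound $\Pi_r$ below by its $j$th term in the last expression, and by $1/2$ in the middle one. Equation 5 and convexity then give Eqs. 10 and 11.

For the last assertion, let $v>0$. Define $\gamma_u^v$ and $\Pi_k^v$ as $\gamma_u$ and $\Pi_k$, with $\delta$ replaced by $\delta\mathbb 1_{\{V\le v\}}$. Let $\psi(u,v)=1$ if $u<ev$, and $\psi(u,v)=(v/u)^2$ otherwise. We claim that

$$P\big(\max_k\Pi_k^v\ge e\big)\le\psi(u,v). \tag{15}$$

Suppose $u\ge ev$ and put $s=2\ln(u/v)\ge2$. For a candidate $h$, let

$$a=\big(e^{s(h-u)/(2u)}-1\big)\mathbb 1_{\{\lambda\le v\}}.$$

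By convexity of the exponential,

$$a\lambda\le v\,\frac{h-u}u\,(e^{s/2}-1)\le h-u\le\frac s{4u}(h^2-u^2).$$

Equation 3 thus gives $\mathbb E\exp(-s\gamma_u^v(h)/(4u))\le1$. By Jensen's inequality,

$$(\Pi_k^v)^s\le\sum_j\bar\pi_j\exp\Big(-\frac s{4u}\sum_{i\le k}\gamma^v_{u,i}(h_j)\Big).$$

The right-hand side is a non-negative supermartingale starting from one. It reaches $e^s$ with probability at most $e^{-s}=(v/u)^2$, which proves Eq. 15.

Fix $M>0$. If all the $V_i$ of the fourth block are at most $M$, then $\Pi_k=\Pi_k^M$. Otherwise, let $i$ be an individual with the largest $V_i$. Then $\Pi_k$ is at most $e^{1/2}$ times the quantity $\Pi_k^{V_i}$ computed without individual $i$. Sum over $i$ and apply Eq. 15 to the other individuals, conditionally on $V_i$. This gives

$$P(\tau_u\le r)\le\psi(u,M)+r\,\mathbb E[\psi(u,V)\mathbb 1_{\{V>M\}}].$$

Since $\sum_uu\psi(u,v)\le2ev+2v/e\le7v$, we get $\sum_uuP(\tau_u\le r)\le7(M+r\rho(M))$. Equation 4 concludes the proof. $\square$

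## 7 Proofs of Theorems 2 and 3

Both lower bounds use Assouad's method (see Tsybakov 2009). Suppose that two laws of the sample are at total variation distance at most $t$. Then, for every seminorm $\|\cdot\|_*$ and every estimator,

$$\tfrac12\mathbb E\|\tilde\lambda-\lambda\|_*^2+\tfrac12\mathbb E'\|\tilde\lambda-\lambda'\|_*^2\ge\tfrac14(1-t)\|\lambda-\lambda'\|_*^2. \tag{16}$$

### 7.1 Lower bound in Theorem 2

Consider an $\alpha$-box with weight $w$, and let $f_\omega\in S$ approximate its vertex $\omega\in\{0,1\}^d$. Put

$$g_j=t_j-s_j,\qquad \kappa=\frac19\min\Big(1,\frac{n\alpha^2}w\Big),\qquad q_j=\frac{\kappa t_j^2}{ng_j^2}.$$

Then $\sum_jq_j\le1$. With probability $q_j$, let $Z\equiv z_j$ and censor at time $t_j^{-2}$. With the remaining probability, let $Z\equiv z_1$ and censor at time zero. Under $P_\omega$, the lifetime is exponential with rate $f_\omega(Z)$.

For two exponential laws with rates $a$ and $b$, both censored at time $y$, one minus the Hellinger affinity equals

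$$\frac{(\sqrt a-\sqrt b)^2}{a+b}\big(1-e^{-(a+b)y/2}\big)\le\frac y2(\sqrt a-\sqrt b)^2 .$$

Let $\omega$ and $\omega'$ differ only in coordinate $j$. For the $n$-samples, one minus the affinity is at most

$$\frac\kappa2\sum_k\frac{\big(\sqrt{f_\omega(z_k)}-\sqrt{f_{\omega'}(z_k)}\big)^2}{g_k^2}\le\frac\kappa2\Big(1+\frac12\Big)^2\le\frac18 .$$

So their total variation distance is at most $1/2$. Besides,

$$|f_\omega(z_j)-f_{\omega'}(z_j)|\ge(g_j-\alpha/2)(t_j-\alpha/4)\ge\tfrac38g_jt_j .$$

Since $f_\omega(z_j)\le2t_j^2$, the norm of $P_\omega$ satisfies

$$\|h\|_\omega^2\ge e^{-2}\sum_jq_j\int_0^{t_j^{-2}}h^2(x,z_j)\,dx .$$

Average over $\omega$ and apply Eq. 16 to each term. The mean risk is at least

$$c\sum_jq_jg_j^2=\frac{c\kappa w}n=\frac c9\min\Big(\alpha^2,\frac wn\Big).$$

Take the supremum over the boxes and over $\alpha$. $\square$

### 7.2 Upper bound in Theorem 2

Suppose $\varepsilon_n(S)<\infty$, and fix $\theta>0$ with $\theta^2>\varepsilon_n(S)$. Then $W(\theta)\le n\theta^2$. In particular, boxes with a single state show that, for $f,f'\in S$,

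$$\sqrt{f(z)}-\sqrt{f'(z)}\ge\theta\quad\Longrightarrow\quad f(z)\le n\theta^2. \tag{17}$$

Let $\alpha=8\theta$. We say that two values $y'<y$ are *separated* in layer $u$ if their truncations to $[u/2,3u]$ differ by more than $\eta=\alpha\sqrt u$. In that case,

$$y>u/2,\qquad \sqrt y-\sqrt{y'}>\frac\eta{2\sqrt{3u}}>2\theta. \tag{18}$$

We define $\hat h_u$ in three ways.

*Low layers: $u<256\alpha^2$.* Take $\hat h_u=u$. By Eq. 5, the total risk of these layers is at most $C\theta^2$.

*High layers: $u\ge256\alpha^2$ and $u>2n\theta^2$.* By Eqs. 17 and 18, the elements of $S^{(u)}$ are within $\eta$ of each other everywhere. Fix $f_0\in S$, let $g_0\in S^{(u)}$ be its truncation, and take $\hat h_u=[g_0-4\eta]_u$. By Eq. 14, $\hat h_u$ lies in the bracket of $\lambda$, so $R_u(\hat h_u)\le B_u(\lambda,\alpha)$. The sum of the $\hat h_u-u$ over these layers is at most $f_0$.

*Middle layers: $256\alpha^2\le u\le2n\theta^2$.* There are at most $C\ln n$ of them. We claim that

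$$H_S(\alpha,u)\le C\,\frac{n\theta^2}u\ln^2n. \tag{19}$$

Consider at most $n^5$ states, and elements of $S$ any two of which are separated at one of these states. Discard the states where no pair is separated. At a remaining state, the largest and smallest square roots differ by at least $\theta$, so all the values are at most $n\theta^2$ by Eq. 17.

Round the square roots down to multiples of $\theta/(4\sqrt n)$. They then take at most $4n+1$ values. Call a pair $s<t$ of rounded values *admissible* if $t-s\ge\theta$ and $t\ge\sqrt u/2$. By Eq. 18 and $\theta\le\sqrt u/128$, any two of our functions give an admissible pair at some state.

A cube in the sense of Lemma 8.4 with $d\le n$ coordinates is a $\theta$-box, since the Euclidean rounding error is at most $\theta/4$. Its weight is at least $du/4$, so $d\le4n\theta^2/u<n$. A cube with more than $n$ coordinates would contain one with exactly $n$. Hence all cubes have at most $4n\theta^2/u$ coordinates, and Lemma 8.4 gives Eq. 19.

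In these layers, let $\hat h_u$ aggregate the list of Sect. 3.3 with equal weights. Condition (9) holds for $f=\lambda$, because $\mathbb E\int_0^T\lambda\le1$. Proposition 6.2 and Eqs. 10 and 19 give

$$\mathbb ER_u(\hat h_u)\le B_u(\lambda,\alpha)+C\theta^2\ln^3n .$$

By Lemma 6.1, the estimator $\sum_u(\hat h_u-u)$ has risk at most $64\alpha^2+C\theta^2\ln^4n$. Let $\theta^2$ decrease to $\varepsilon_n(S)$. $\square$

### 7.3 Proof of Theorem 3

Let $\nu(A)=\mathbb E\int_0^T\mathbb 1_A\lambda$ be the probability of an observed death in the predictable set $A$. Its time marginal has no atom. Put $z=D/n$ and $v_0=\inf\{v\ge0:P(V>v)\le z\}$.

Let $A=\{\lambda>v_0\}$. If $v_0>0$, add to $A$ an initial time segment of $\{\lambda=v_0\}$ so that $\nu(A)=z$. In both cases, $\nu(A)\le z$ and $\|\lambda\mathbb 1_A\|^2=\Psi(z)$. Cut $A$ along the time axis into sets $A_1,\dots,A_D$ with $\nu(A_j)\le1/n$.

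We perturb $\lambda$ by fast oscillations, which leave the survival function almost unchanged. Let $\epsilon=1/(100nD)$, $\Lambda_j(x)=\int_0^x\mathbb 1_{A_j}\lambda$, and

$$\sigma_j=(-1)^{\lfloor\Lambda_j/\epsilon\rfloor}\mathbb 1_{A_j},\qquad a_\omega=\frac12\sum_j\omega_j\sigma_j,\qquad \lambda_\omega=(1+a_\omega)\lambda .$$

We set $\sigma_j=0$ where $\Lambda_j=\infty$, which almost surely does not occur on $[0,T]$. Let $S$ be spanned by $\lambda$ and the $\sigma_j\lambda$.

On $[0,T]$ we have $0\le\int_0^x\sigma_j\lambda\le\epsilon$. So $K_\omega(x)=\exp(-\int_0^xa_\omega\lambda)$ lies in $[1-1/(200n),1]$. By Eq. 3,

$$\frac{dP_\omega}{dP}=K_\omega(T)(1+\delta a_\omega(T))\le\frac32$$

defines a probability.

Let $g\ge0$ be a bounded function with bounded time support, and $F(x)=\int_0^xg$. Equation 2 and integration by parts give

$$\mathbb E_\omega F(T)=\mathbb E\Big[K_\omega(T)F(T)+\int_0^TK_\omega Fa_\omega\lambda\Big]=\mathbb E\int_0^TK_\omega g .$$

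The identity between the outer terms extends to all $g\ge0$ by monotone convergence. Hence $\|\cdot\|_\omega^2\ge0.99\|\cdot\|^2$, and for $h\ge0$,

$$\mathbb E_\omega[\delta h(T)]=\mathbb E\int_0^TK_\omega h\lambda_\omega=\mathbb E_\omega\int_0^Th\lambda_\omega .$$

This proves the first assertion. The second follows from $P_\omega(\delta\lambda_\omega(T)>v)\le\frac32P(V>2v/3)$.

If $\omega$ and $\omega'$ differ only in coordinate $j$, the total variation distance between $P_\omega$ and $P_{\omega'}$ is at most

$$\frac12\Big(\frac{\nu(A_j)}2+\frac3{400n}\Big)\le\frac1{3n}.$$

Apply Eq. 16 with $t=1/3$ and $\|h\|_*=\|h\mathbb 1_{A_j}\|$. The risk averaged over $\omega$ is at least

$$0.99\cdot\frac16\sum_j\frac14\|\lambda\mathbb 1_{A_j}\|^2\ge\frac{\Psi(z)}{25}.\qquad\square$$

## 8 Appendix

**Lemma 8.1** *The mixture $h$ of Sect. 3.1 satisfies*

$$\gamma_u(h)\le-4u\ln\sum_j\pi_j\exp\big(-\gamma_u(h_j)/(4u)\big).$$

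*Proof* The function $w=\sum_jw_j$ is positive and Lipschitz, with $w(0)=1$ and $-4u(\ln w)'=h^2-u^2$. This gives equality when $\delta=0$, by a monotone limit if $T=\infty$. When $\delta=1$, it remains to check that, at time $T$,

$$\sum_j\frac{w_j}w\,e^{h_j/(2u)}\le e^{h/(2u)}.$$

This is Jensen's inequality, since $y\mapsto e^{\sqrt y/(2u)}$ is concave on $[0,4u^2]$. $\square$

**Lemma 8.2** *Let $S$ be linear with dimension $D$. For finitely many individuals, let $A_i(f)=\int_0^{T_i}f^2\in[0,\infty]$ and*

$$L_i=\int_0^{T_i}\sup\Big\{f^2(x):f\in S,\ \sum_{j\ne i}A_j(f)\le1\Big\}\,dx .$$

*Then $\sum_i\min(1,L_i)\le2D$.*

*Proof* Let $A=\sum_jA_j$ and $S_0=\{A<\infty\}$. Call $i$ exceptional if some $f_i\in S$ has $A_i(f_i)=\infty$ and $A_j(f_i)<\infty$ for all $j\ne i$. These $f_i$ are linearly independent modulo $S_0$, so at most $D-\dim S_0$ indices are exceptional.

For the other indices, the supremum is over $S_0$. Let $\phi$ be an $A$-orthonormal basis of a complement of $\{A=0\}$ in $S_0$, and $t_i=\int_0^{T_i}|\phi|^2$. Then $\sum_it_i\le\dim S_0$, and $A_i\le t_iA$ on $S_0$.

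If $t_i\le1/2$, then $\sum_{j\ne i}A_j\ge A/2$. The elements of $\{A=0\}$ vanish on $[0,T_i]$ outside a common null set, so $L_i\le2t_i$. Thus $\min(1,L_i)\le2t_i$ for every non-exceptional $i$. $\square$

The next lemma is the classical symmetrisation argument of Vapnik and Chervonenkis.

**Lemma 8.3** *Let $\Xi,\Xi_1,\dots,\Xi_r$ be i.i.d. random sets of at most $n^4$ points, and let $g^*\in S^{(u)}$ be fixed. Let $\epsilon$ be the supremum of $P(\max_\Xi|g-g^*|>4\eta)$ over the $g\in S^{(u)}$ such that $|g-g^*|\le2\eta$ on $\bigcup_i\Xi_i$. Then $\mathbb E\epsilon\le2H_S(\alpha,u)/r$.*

*Proof* Take an independent copy $\Xi_1',\dots,\Xi_r'$. Let $Y$ be the maximum, over the same functions $g$, of the number of sets $\Xi_i'$ on which $|g-g^*|$ exceeds $4\eta$ somewhere. Then $\mathbb E\epsilon\le\mathbb EY/r$.

Take the net of $S^{(u)}$ on the union of the $2r$ sets. An element $\bar g$ of the net *marks* a set if $|\bar g-g^*|>3\eta$ somewhere on it. If $Y\ge k$, some $\bar g$ marks no $\Xi_i$ and at least $k$ of the $\Xi_i'$.

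Swap each pair $(\Xi_i,\Xi_i')$ independently with probability $1/2$. This changes neither the joint law nor the net. For each $\bar g$, the above event has probability at most $2^{-k}$ under the swaps. Therefore

$$\mathbb EY\le\sum_{k\ge1}\min(1,N2^{-k})\le2+\log_2N\le2H_S(\alpha,u).\qquad\square$$

**Lemma 8.4** *Let $F$ be a non-empty set of vectors with $m\ge1$ coordinates, whose entries belong to a set of $k$ numbers. Some pairs $s<t$ are called admissible, and any two elements of $F$ give an admissible pair in some coordinate. A cube of $F$ is a set of coordinates, each with an admissible pair, such that all the combinations of these values occur in $F$. If every cube has at most $d$ coordinates, then, with $q=3mk^2$,*

$$\ln\operatorname{Card}F\le(1+d\log_2q)\ln q .$$

*Proof* Let $\mathcal N(F)$ be the number of cubes, including the empty one. Then $1\le\mathcal N(F)\le q^d$.

If $\operatorname{Card}F\ge2$, form at least $\operatorname{Card}F/3$ disjoint pairs of elements. At least $\operatorname{Card}F/q$ of them give the same admissible pair $(s,t)$ in the same coordinate. Let $F_s$ and $F_t$ be the sets of vectors which take these values in that coordinate.

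No cube of $F_s$ or $F_t$ uses this coordinate, and every cube common to both can be extended by it to a cube of $F$. Hence $\mathcal N(F)\ge\mathcal N(F_s)+\mathcal N(F_t)$. By induction, $\operatorname{Card}F\ge q^j$ implies $\mathcal N(F)\ge2^j$, and so $j\le d\log_2q$. $\square$

## References

Alon N, Ben-David S, Cesa-Bianchi N, Haussler D (1997) Scale-sensitive dimensions, uniform convergence, and learnability. J ACM 44:615–631

Andersen PK, Borgan Ø, Gill RD, Keiding N (1993) Statistical models based on counting processes. Springer, New York

Azoury KS, Warmuth MK (2001) Relative loss bounds for on-line density estimation with the exponential family of distributions. Mach Learn 43:211–246

Baraud Y, Birgé L (2009) Estimating the intensity of a random measure by histogram type estimators. Probab Theory Relat Fields 143:239–284

Birgé L (2014) Model selection for density estimation with $\mathbb L_2$-loss. Probab Theory Relat Fields 158:533–574

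Birgé L, Massart P (1993) Rates of convergence for minimum contrast estimators. Probab Theory Relat Fields 97:113–150

Brunel E, Comte F (2021) Hazard regression with noncompactly supported bases. Canad J Statist 49. HAL hal-02615228

Comte F, Gaïffas S, Guilloux A (2011) Adaptive estimation of the conditional intensity of marker-dependent counting processes. Ann Inst H Poincaré Probab Statist 47:1171–1196

Forster J, Warmuth MK (2002) Relative expected instantaneous loss bounds. J Comput Syst Sci 64:76–102

Gaïffas S, Guilloux A (2009) Learning and adaptive estimation for marker-dependent counting processes. arXiv:0909.5342

Gaïffas S, Guilloux A (2012) High-dimensional additive hazards models and the Lasso. Electron J Stat 6:522–546

Hanneke S, Shaeiri A (2026) Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260

Hopkins M, Kane DM, Lovett S, Mahajan G (2022) Realizable learning is all you need. In: Proceedings of the 35th Conference on Learning Theory

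Jia Z, Polyanskiy Y, Rakhlin A (2025) A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. Preprint

Kolmogorov AN, Tikhomirov VM (1959) $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat Nauk 14(2):3–86

Montasser O (2026) Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514

Mourtada J, Vaškevičius T, Zhivotovskiy N (2022) Distribution-free robust linear regression. Math Stat Learn 4:253–292

Plancade S (2010) Model selection for hazard rate estimation in presence of censoring. Metrika 74:313–347

Rakhlin A, Sridharan K, Tsybakov AB (2017) Empirical entropy, minimax regret and minimax risk. Bernoulli 23:789–824

Reynaud-Bouret P (2006) Penalized projection estimators of the Aalen multiplicative intensity. Bernoulli 12:633–661

Sart M (2021) Estimating a density, a hazard rate, and a transition intensity via the $\rho$-estimation method. Ann Inst H Poincaré Probab Statist 57:195–249

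Schervish MJ (1989) A general method for comparing probability assessors. Ann Statist 17:1856–1879

Shamir O (2015) The sample complexity of learning linear predictors with the squared loss. J Mach Learn Res 16:3475–3486

Tsybakov AB (2009) Introduction to nonparametric estimation. Springer, New York

Vovk V (2001) Competitive on-line statistics. Int Stat Rev 69:213–248

Yang Y (2000) Mixing strategies for density estimation. Ann Statist 28:75–87
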